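# Exact Mixing in an Unknown Random Walk on a Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every finite group $G$ we give a randomized stopping rule which halts any irreducible random walk on $G$ at an exactly uniform element. The rule knows the group but is told nothing about the step distribution. Its expected number of steps is at most an absolute constant times the $\ell^\infty$ mixing time of the symmetrized continuous-time walk. We also compare with the best rule that does know the step distribution. Ignorance need cost no more than a factor $O(\log|G|)$, which is best possible for abelian groups, and no more than a factor $O(k^2)$ if the steps come from a known set of $k$ elements. Finally, the stopped state can be made independent of the stopping time, for all irreducible walks at once, if and only if $G$ is perfect. All bounds count steps of the walk, not computation.

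## 1 Introduction

Suppose a deck of $r$ cards is shuffled repeatedly, face up, by a dealer whose habits we do not know. The shuffles are independent, they have a common distribution $\mu$, and together they can produce any ordering. We would like to call "stop" at a moment when all $r!$ orderings are exactly equally likely. How long must we watch?

When $\mu$ is known the question is classical. Aldous and Diaconis [4] describe fast rules for particular shuffles. Lovász and Winkler [20] construct, for any known chain, a rule whose expected number of steps $T_{\rm mix}$ is least possible. Göbel, Liu, Manurangsi and Pappik [13] turn rapid mixing into exact sampling, provided the transition matrix can be computed.

For an unknown chain with a known number of states, Asmussen, Glynn and Thorisson [5] discovered that exact sampling is possible, and Aldous [3] gave an efficient approximate method. Lovász and Winkler [19] found an exact stopping rule that is polynomial in the maximum hitting time. Propp and Wilson [22] reduced this to a constant times the cover time. By Proposition 1 of [19], a rule that is valid for all chains must visit every state, so for such rules the matter is settled.

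For our dealer these rules need about $r!$ shuffles or more. Knowing that the stationary distribution is uniform is of no obvious help, because it is the dealer's deck that must be randomized. We could choose a uniform ordering and wait for it to appear, but this also takes at least $(r!-1)/2$ shuffles on average.

We show that the exponential gap between known and unknown chains disappears when the chain is a random walk on a known finite group $G$. Write $n=|G|$, and assume only that the walk is irreducible.

* One rule stops every such walk exactly at the uniform distribution in expected time $O(\tau)$, where $\tau$ is the $\ell^\infty$ mixing time of the symmetrized continuous-time walk (Theorem 1). The rule is given no bound on $\tau$.
* A variant takes expected time $O(T_{\rm mix}\log n)$ (Theorem 2). The logarithm is needed for every abelian group, and can be improved by at most a factor $O(\log\log n)$ for any group (Proposition 1).
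* If the steps are known to lie in a given set of $k$ elements, expected time $O(k^2T_{\rm mix})$ suffices (Theorem 3). So on Cayley graphs of bounded degree, knowledge of the transition probabilities is worth only a constant factor.

The implied constants are absolute. If the dealer happens to use random transpositions, the first rule stops after $O(r\log r)$ shuffles. If he uses adjacent transpositions, the same rule takes $O(r^3\log r)$. A rule designed for either dealer can do better only by a constant factor.

The difficulty is that the moves from which we learn about $\mu$ are the same moves that determine where we are. We therefore let each attempt to stop be slightly biased, and use later moves to estimate that bias and cancel it. This requires an unbiased estimate which is bounded for *every* possible sequence of moves. We obtain one from an inequality for products of matrices taken in random order.

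In the last section we ask that the final state also be independent of the stopping time. Crank and Fill [6] proved that this is impossible from one trajectory of a general unknown chain. For walks on a group it is possible precisely when the group equals its commutator subgroup.

## 2 Notation and Preliminaries

Throughout, $G$ is a group of order $n\ge2$, with identity $e$, commutator subgroup $G'$ and uniform distribution $u$. The walk is $X_t=X_0\xi_1\cdots\xi_t$, where the *moves* $\xi_i$ are independent with distribution $\mu$. We call $\mu$ *generating* if its support generates $G$, which means that the walk is irreducible. A *word* $B$ is a finite sequence of elements of $G$, and $[B]$ is its product.

A stopping rule sees the states, hence the moves, and may use independent randomness. It is *universal* if, for every generating $\mu$ and every start, it stops at an almost surely finite time $T$ with $X_T$ uniform. Its cost is $\mathbb ET$. We make no claim of computational efficiency.

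Let $T_{\rm mix}=T_{\rm mix}(\mu)$ be the least cost of a rule that is allowed to depend on $\mu$ and stops at $u$. It does not depend on the start, and $T_{\rm mix}\ge1/2$. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of measures refer to counting measure.

Let $R_s$ be the permutation matrix of $x\mapsto xs$, and put
$$L_s=I-\tfrac12(R_s+R_s^{*}),\qquad L_\mu=\sum_s\mu(s)L_s,\qquad L_B=\sum_{s\in B}L_s ,$$
where the last sum counts repetitions. *These matrices, and their traces, are always taken on the space $H$ of functions with sum zero.* We have $0\preceq L_s\preceq2I$. Define
$$\tau=\tau(\mu)=\min\{t\ge0:\ \operatorname{tr}e^{-tL_\mu}\le1/2\}.$$
Consider the walk that jumps at rate 1 with step distribution $(\mu(s)+\mu(s^{-1}))/2$. If $p_t$ is its distribution at time $t$, started from $e$, then $\operatorname{tr}e^{-tL_\mu}=\max_g|np_t(g)-1|$. So $\tau$ is the $\ell^\infty$ mixing time of that walk. If $\gamma(\mu)$ is the least eigenvalue of $L_\mu$, then
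$$\tfrac13<\tfrac12\ln(2n-2)\le\tau\le\frac{\ln 2n}{\gamma(\mu)}.\tag{1}$$

We begin with what remains, in this setting, of the lower bound of [19].

**Proposition 1.** *For every universal rule, every generating $\mu$ and every integer $t\ge0$,*
$$\Pr(T=t)\le\min\Big\{\frac{t^t}{n},\ \frac{e^t}{|G/G'|}\Big\}.$$
*Hence $\mathbb ET\ge\ln|G/G'|-3$, and $\mathbb ET\ge(1-o(1))\ln n/\ln\ln n$ as $n\to\infty$.*

**Proof.** Start at $e$. For a word $B$ of length $t$, let $a(B)$ be the probability of stopping exactly at time $t$ when the moves are $B$. For each $g$ and each generating $\beta$,
$$\sum_{B:[B]=g}a(B)\,\beta^{\otimes t}(B)\le1/n .$$
By continuity this holds for every distribution $\beta$. The case $t=0$ follows, so let $t\ge1$.

Fix a multiset of $t$ moves, with multiplicities $b_s$, and let $\bar a$ be the average of $a$ over its orderings. Under $\beta(s)=b_s/t$, this multiset has probability
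$$\frac{t!}{t^t}\prod_s\frac{b_s^{b_s}}{b_s!}\ge\frac{t!}{t^t}.$$
The products of its orderings lie in one coset of $G'$, so they take at most $\min(t!,|G'|)$ values. Summing over these values gives $\bar a\,t!/t^t\le\min(t!,|G'|)/n$.

Under any $\mu$, $\Pr(T=t)$ is an average of numbers $\bar a$. Since $t^t/t!\le e^t$, the first assertion follows. The bounds on $\mathbb ET$ follow by summation. ∎

In particular these bounds hold for $\mu=u$, although $T_{\rm mix}(u)\le1$.

Like Lovász and Winkler, we shall sometimes group moves into blocks of random length. A *$t$-block* consists of $j$ consecutive moves, with $j$ uniform in $\{1,\dots,t\}$. Its product has distribution $\bar\mu_t=\frac1t\sum_{j=1}^t\mu^{*j}$. The following estimate is standard (compare [20]).

**Lemma 1.** $\|\bar\mu_t-u\|_1\le2T_{\rm mix}/t$.

**Proof.** Take an optimal rule started at $e$, and let $x(g)$ be its expected number of visits to $g$ before stopping. Then $\|x\|_1=T_{\rm mix}$ and $u-\delta_e=x*\mu-x$. Convolving on the right with $\bar\mu_t$ gives $u-\bar\mu_t=x*(\mu^{*(t+1)}-\mu)/t$. ∎

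## 3 Random Subproducts

**Definition.** A word $B$ is *good* if $\operatorname{tr}\exp(-L_B/10)\le1/20$.

Goodness can be checked without knowing $\mu$, and it does not depend on the order of the letters. Since $L_s\succeq0$, a good word stays good when letters are added.

We use two known facts.

**(A)** (Hoeffding [16, Theorem 4]; see [14] for vectors and matrices.) The expectation of a convex function of the sum of $m$ draws from a finite population is no larger without replacement than with replacement.

**(B)** (Tropp [23, Lemmas 3.4 and 5.8].) If $Y_1,\dots,Y_m$ are i.i.d. Hermitian matrices with $0\preceq Y_i\preceq bI$, then
$$\mathbb E\operatorname{tr}\exp\Big(-\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(-m\,\frac{1-e^{-b}}b\,\mathbb EY_1\Big).$$

Since $\operatorname{tr}\exp$ is convex, (A) extends (B) to sampling without replacement. Bounds of this type were applied to random Cayley graphs by Landau and Russell [17].

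Taking $Y_i=L_{\xi_i}/10$ and $b=1/5$ in (B), we find that a word $B$ of $t$ independent moves satisfies
$$\mathbb E\operatorname{tr}\exp(-L_B/10)\le\operatorname{tr}\exp(-tL_\mu/12).\tag{2}$$

**Lemma 2.** *Let $\Gamma$ be the first $t$ for which $(\xi_1,\dots,\xi_t)$ is good. Then $\Gamma\ge15$ and $\mathbb E\Gamma\le73\tau$.*

**Proof.** For a word of length $t$ the trace in the definition is at least $e^{-t/5}$, so $\Gamma\ge5\ln20>14$.

For real $a\ge1$ we have $\operatorname{tr}e^{-a\tau L_\mu}\le(\operatorname{tr}e^{-\tau L_\mu})^a\le2^{-a}$. By (2) and Markov's inequality, $\Pr(\Gamma>t)\le20\cdot2^{-t/(12\tau)}$; for $t<12\tau$ this is trivial. Therefore, using (1),
$$\mathbb E\Gamma\le1+12\tau(\log_220+1/\ln2)\le73\tau .\qquad∎$$

Given a word $W$, put its letters in uniformly random order and then keep each one independently with probability $1/2$. Call the resulting word $W^\circ$.

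Erdős and Rényi [12] showed that random subproducts of $O(\log n)$ independent uniform elements are usually close to uniform; see [15] for later developments. We need a statement about $[W^\circ]$ for each individual good word. It will come from the next inequality, in which $\|M\|_{\rm HS}^2=\operatorname{tr}M^*M$.

**Lemma 3.** *Let $A_1,\dots,A_{3m}$ be square matrices with $A_i^*A_i=A_iA_i^*=I-D_i$, where $D_i\succeq0$. If $\sigma$ is a uniformly random permutation of $\{1,\dots,3m\}$, then*
$$\mathbb E\|A_{\sigma(1)}\cdots A_{\sigma(m)}\|_{\rm HS}^2\le\mathbb E\operatorname{tr}\exp(-D_{\sigma(1)}-\dots-D_{\sigma(m)}).$$

**Proof.** Call the right side $Z$. The case $m=1$ is immediate, so let $m\ge2$. Put $U_j=\{\sigma(1),\dots,\sigma(j)\}$. Let $\mathcal A_j$ be the algebra of complex matrix-valued functions on the $j$-element subsets of $\{1,\dots,3m\}$. Give it the inner product $\mathbb E\operatorname{tr}\,Y(U_j)^*Y'(U_j)$ and the norms
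$$\|Y\|_p=\big(\mathbb E\operatorname{tr}|Y(U_j)|^p\big)^{1/p},$$
with $\|Y\|_\infty$ the largest operator norm of a value of $Y$. These are noncommutative $L^p$ spaces, so Hölder's inequality, duality and the Riesz–Thorin theorem hold in their usual forms [21, Sections 1–2].

For $m<j\le2m$ define $\Psi_j:\mathcal A_{j-1}\to\mathcal A_j$ by
$$(\Psi_jY)(U)=\frac1j\sum_{i\in U}A_i^*\,Y(U\setminus\{i\})\,A_i .$$
Its adjoint is
$$(\Psi_j^\dagger Y)(V)=\frac1{3m-j+1}\sum_{i\notin V}A_i\,Y(V\cup\{i\})\,A_i^* .$$
Let $M=A_{\sigma(m+1)}\cdots A_{\sigma(2m)}$. By induction on the number of factors, $(\Psi_{2m}\cdots\Psi_{m+1}I)(U)=\mathbb E[M^*M\mid U_{2m}=U]$. Since $M$ has the same distribution as the product in the lemma, it suffices to prove
$$\|\Psi_{2m}\cdots\Psi_{m+1}I\|_1\le Z.\tag{3}$$

Each of $\Psi_jI$ and $\Psi_j^\dagger I$ has the form $I-\bar D$, where $\bar D$ is the average of the $D_i$ over a uniformly random set of more than $m$ indices. We have $\operatorname{tr}(I-\bar D)^m\le\operatorname{tr}e^{-m\bar D}$. Also $m\bar D$ is the average, over the $m$-element subsets of that set, of the sums of the corresponding $D_i$. Convexity of $\operatorname{tr}\exp$ therefore gives
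$$\|\Psi_jI\|_m\le Z^{1/m},\qquad\|\Psi_j^\dagger I\|_m\le Z^{1/m}.$$

For fixed $U$, write $(\Psi_jY)(U)=Q^*\Delta Q$, where $Q$ is the column of blocks $A_i/\sqrt j$ and $\Delta$ is block diagonal with blocks $Y(U\setminus\{i\})$. By Hölder's inequality, the Schatten $m$-norm of $Q^*\Delta Q$ is at most $\|Y\|_\infty$ times that of $Q^*Q=(\Psi_jI)(U)$. Hence
$$\|\Psi_jY\|_m\le Z^{1/m}\|Y\|_\infty .$$
The same argument applies to $\Psi_j^\dagger$, and duality then gives
$$\|\Psi_jY\|_1\le Z^{1/m}\|Y\|_{m/(m-1)} .$$
Interpolating between these two bounds yields
$$\|\Psi_jY\|_{m/i}\le Z^{1/m}\|Y\|_{m/(i-1)}\qquad(i=1,\dots,m),$$
where $m/0=\infty$. Apply this with $j=m+i$ for $i=1,\dots,m$ in turn, starting from $\|I\|_\infty=1$. The result is (3). ∎

**Lemma 4.** *If $W$ is a good word whose length is a multiple of 3, then for every $g\in G$,*
$$\big|\,n\Pr([W^\circ]=g)-1\,\big|\le1/20 .$$

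**Proof.** Let the length be $3m$. Given the random order, $[W^\circ]$ has distribution $\nu_1*\nu_2*\nu_3$, with one factor for each third of the word. On $H$, the transition matrix $M_i$ of $\nu_i$ is a product of $m$ matrices $A_s=(I+R_s)/2$, and $\|M_i\|_{\rm HS}^2=n\|\nu_i-u\|_2^2$.

We have $\nu_1*\nu_2*\nu_3-u=(\nu_1-u)*\nu_2*(\nu_3-u)$. By Cauchy–Schwarz,
$$|n(\nu_1*\nu_2*\nu_3)(g)-1|\le n\|\nu_1-u\|_2\|\nu_3-u\|_2\le\tfrac12\big(\|M_1\|_{\rm HS}^2+\|M_3\|_{\rm HS}^2\big).\tag{4}$$
Now $A_s^*A_s=A_sA_s^*=I-L_s/2$. By Lemma 3, followed by (A) and (B) with $b=1$, the expectation of the right side of (4) is at most
$$\operatorname{tr}\exp\big(-(1-e^{-1})L_W/6\big)\le\operatorname{tr}\exp(-L_W/10)\le1/20 .\qquad∎$$

## 4 A Randomized Stopping Rule

A known chain can be stopped by keeping account of the probability still owed to each state. This is the filling rule (see [20]). We cannot compute what is owed, so we keep a random account whose expectation is correct. Replacing an unknown probability by a bounded unbiased estimate is a familiar device in the theory of Bernoulli factories [18], and the way we select among estimates is a form of the Bernoulli race of [10].

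**Definition.** A *plan* consists of two procedures, each of which reads only new moves.

* The *trial* reads a bounded, possibly random, number of moves and then passes or fails. Put
$$f(g)=n\Pr(\text{the trial passes and its moves have product }g).$$
* The *audit* reads a fixed number of moves and returns a function $F:G\to[0,1]$. We require $\mathbb EF(g)=f(g)$ for all $g$ and all $\mu$ under consideration.

A *calibration* is a procedure that reads new moves and then chooses a plan. Each calibration defines a stopping rule, as follows.

> Put $\rho=u$ and $c=2$. Repeat the following round.
>
> 1. Run the calibration. Let $x$ be the state at which it ends.
> 2. Run the trial. If it passes and ends at $y$, STOP with probability $n\rho(y)/c$.
> 3. Run the audit, obtaining $F$. Put
> $$\tilde\rho(y)=\rho(y)\Big(1-\frac{F(x^{-1}y)}c\Big),\qquad z=\sum_y\tilde\rho(y).$$
> Keep this audit with probability $z$. Otherwise repeat step 3.
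> 4. Using the kept audit, replace $\rho$ by $\tilde\rho/z$ and $c$ by $c+F_{\max}-F_{\min}$.

Here $F_{\max}$ and $F_{\min}$ are the extreme values of $F$.

**Lemma 5.** *Fix $\mu$. Suppose that one calibration, one trial and one audit take $t_*<\infty$ steps in expectation. Suppose also that*
$$\mathbb E(2F_{\min}-F_{\max})\ge1/2,$$
*where the expectation is over the calibration and one audit. Then the rule stops exactly at $u$, and $\mathbb ET\le4t_*$.*

**Proof.** First, $c\ge2$ and $n\max\rho\le c-1$ throughout. This holds initially. Since $z\ge1-F_{\max}/c$, the updated values $\rho',c'$ satisfy
$$n\rho'(y)\le(c-1)\frac{c-F_{\min}}{c-F_{\max}}\le c-1+F_{\max}-F_{\min}=c'-1 .$$
So the probability in step 2 is legitimate. Also $1/2\le z\le1$.

Condition on everything up to the end of step 1 of some round. The probability of stopping at $y$ in this round is $\rho(y)f(x^{-1}y)/c$. Since $\mathbb EF=f$, the probability of continuing is exactly $\mathbb Ez$, the expectation being over one fresh audit. Given that we continue, the number of audits is geometric with mean $1/\mathbb Ez$. So the round uses one audit on average. Moreover, for any function $\phi$ of the audit,
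$$\mathbb E[\phi(\text{kept audit});\ \text{continue}]=\mathbb Ez\cdot\frac{\mathbb E[z\phi]}{\mathbb Ez}=\mathbb E[z\phi].$$
Taking $\phi=\rho'(y)$ gives
$$\mathbb E[\rho'(y);\ \text{continue}]=\mathbb E\tilde\rho(y)=\rho(y)-\Pr(\text{stop at }y\text{ in this round}).\tag{5}$$
Taking $\phi=c'$, and using $zc\le c-F_{\min}$ and $z\le1$, gives
$$\mathbb E[c';\ \text{continue}]\le c-\mathbb E(2F_{\min}-F_{\max}).\tag{6}$$

Average (6) over the calibration, which is independent of the past, and sum over rounds. Since $c$ starts at 2 and stays positive,
$$\tfrac12\sum_{j\ge1}\Pr(\text{round }j\text{ is played})\le2 .$$
Given the past, each round has expected length $t_*$. Hence $\mathbb ET\le4t_*$.

Finally, let $\rho_j$ be the value of $\rho$ after $j$ rounds. Summing (5) gives
$$\Pr(\text{stop at }y\text{ within }j\text{ rounds})+\mathbb E[\rho_j(y);\ \text{round }j+1\text{ is played}]=1/n .$$
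The second term tends to zero, so $\Pr(X_T=y)=1/n$. ∎

Our main rule, $\Theta$, comes from the following choices. As in [22], the time scale is set by observing a random time of the right order.

* **Calibration.** Four times in succession, read new moves until they form a good word. Let $m$ be the total number read.
* **Trial.** Choose a length from the binomial distribution ${\rm Bin}(6m,\frac12)$ and read a word of that length. If it is good, pass with probability $20/21$. Otherwise fail.
* **Audit.** Read a word $W$ of length $6m$ and return
$$F(g)=\tfrac{20}{21}\,n\Pr\big(W^\circ\text{ is good and }[W^\circ]=g\ \big|\ W\big).$$

**Theorem 1.** *For every finite group $G$ and every generating $\mu$, the rule $\Theta$ stops at an exactly uniform element, and $\mathbb ET\le12000\,\tau(\mu)$.*

**Proof.** Given $m$, the word $W^\circ$ consists of a ${\rm Bin}(6m,\frac12)$ number of independent moves, just like the word in the trial. So $\mathbb EF=f$. If $W$ is not good then none of its subwords is good, and $F=0$. If $W$ is good then $F\le1$ by Lemma 4. Thus we have a plan.

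To bound $F$ from below, split the randomly ordered $W$ into halves $W_1,W_2$ of length $3m$. Let $B_1$ be the part of $W_1$ that is kept. Condition on $W_1$, on $B_1$, and on the multiset of letters of $W_2$, whose order is still uniform. If $B_1$ and $W_2$ are both good, then $W^\circ$ is good, and by Lemma 4 applied to $W_2$ its product takes each value with probability at least $19/(20n)$. Hence
$$\mathbb EF_{\min}\ge\tfrac{19}{21}\Pr(B_1\text{ and }W_2\text{ are good}).$$

Write $m=\Gamma_1+\dots+\Gamma_4$, a sum of independent copies of $\Gamma$. Cut a fresh word of length $m$ into pieces of these lengths. Piece $i$ is good with probability $\Pr(\Gamma'\le\Gamma_i)\ge1/2$, where $\Gamma'$ is another independent copy. These four events are independent. So a fresh word of length $m$ fails to be good with probability at most $1/16$.

Given $m$, the word $W_2$ is a fresh word of length $3m$, and $B_1$ is a fresh word of length ${\rm Bin}(3m,\frac12)$. By Hoeffding's inequality the latter length is below $m$ with probability at most $e^{-m/6}\le e^{-10}$, since $m\ge60$. Therefore
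$$\mathbb EF_{\min}\ge\tfrac{19}{21}\big(1-\tfrac18-e^{-10}\big)>\tfrac34 .$$
As $F_{\max}\le1$, Lemma 5 applies. Here $t_*=\mathbb E(m+3m+6m)=40\,\mathbb E\Gamma$, so Lemma 2 gives $\mathbb ET\le160\cdot73\,\tau<12000\,\tau$. ∎

As an example, return to the deck of $r$ cards. For $\lambda\in[0,2]$ and integer $t\ge0$ we have $e^{-4t\lambda}\le(1-\lambda)^{2t}+e^{-2t}$. So for symmetric $\mu$ we get $\tau=O(t_2+\log n)$, where $t_2$ is the discrete-time $\ell^2$ mixing time. The estimates of [9] and [8] then give $\tau=O(r\log r)$ for random transpositions and $\tau=O(r^3\log r)$ for adjacent transpositions. These are also the orders of the total variation mixing times [9, 24], and hence of $T_{\rm mix}$ [2].

**Remark.** The proof also covers a chain on any $n$-element set whose moves are i.i.d. permutations, provided that they generate a transitive group and the observer sees the permutations themselves. Let $f$ and $F$ depend on the pair $(x,y)$ rather than on $x^{-1}y$. The analogue of (4) loses a factor $n$, which we absorb by replacing $1/20$ with $1/(20n)$ in the definition of a good word. The resulting rule stops exactly at the uniform distribution in expected time $O(\gamma(\mu)^{-1}\log n)$.

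## 5 Competing with an Informed Rule

The parameter $\tau$ can be much larger than $T_{\rm mix}$. For a walk with constant drift on an $n$-cycle they have orders $n^2$ and $n$. We now compare with $T_{\rm mix}$ directly.

**Theorem 2.** *Every finite group has a universal rule with $\mathbb ET=O(T_{\rm mix}(\mu)\log n)$ for all generating $\mu$.*

**Proof.** Put $m=\lceil32\ln4n\rceil$. For $t=1,2,4,\dots$, read $m$ new $t$-blocks, and let $B$ be the word formed by their products. Accept $t$ if the least eigenvalue of $L_B$ is at least $m/10$. Once $t$ is accepted, run $\Theta$ on the walk whose moves are the products of further $t$-blocks. Since $\bar\mu_t$ is generating, the result is exactly uniform whichever $t$ is accepted.

Let $v$ be a unit eigenvector for the least eigenvalue of $L_{\bar\mu_t}$. Markov's inequality for $\langle v,L_Bv\rangle$ shows that $t$, if reached, is accepted with probability at most $10\gamma(\bar\mu_t)$. If it is accepted, then by Theorem 1 and (1) the remaining expected time is $O(t\log n/\gamma(\bar\mu_t))$. Including the time spent on the tests,
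$$\mathbb ET=O(\log n)\sum_{t=1,2,4,\dots}t\,\Pr(t\text{ is reached}).$$

For $t\ge4T_{\rm mix}$, Lemma 1 shows that convolution by $\bar\mu_t$ has norm at most $1/2$ on $H$, so $\gamma(\bar\mu_t)\ge1/2$. By (2), such a $t$ is rejected with probability at most $e^{m/100}\,n\,e^{-m/24}\le1/4$. So some $t$ is accepted almost surely, and the last sum is $O(T_{\rm mix})$. ∎

When there are few possible moves, the dependence on the size of the group can be removed altogether.

**Theorem 3.** *For every finite group $G$ and every set $\Sigma\subseteq G$ of $k$ elements, there is a rule which, for every generating $\mu$ supported in $\Sigma$, stops exactly at $u$ with $\mathbb ET=O(k^2\,T_{\rm mix}(\mu))$.*

Write ${\rm KL}$ for relative entropy and $d(\alpha,\beta)=\|\sqrt\alpha-\sqrt\beta\|_2$ for Hellinger distance. We use the standard inequalities
$$d(\alpha,\beta)^2\le{\rm KL}(\alpha\|\beta),\qquad\|\alpha^{\otimes t}-\beta^{\otimes t}\|_1\le2\sqrt t\,d(\alpha,\beta),$$
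and two further facts.

**(C)** (Agrawal [1].) If $\beta$ is the empirical distribution of $N$ independent draws from a distribution $\alpha$ on $k$ letters, then $\mathbb E\exp(N\,{\rm KL}(\beta\|\alpha)/2)\le2^{k-1}$. In particular $\mathbb E\,{\rm KL}(\beta\|\alpha)\le2k/N$, and by (A) this remains true without replacement.

**(D)** (Diaconis and Freedman [7, Theorem 4].) For an urn with $N$ balls of $k$ colors, the distributions of $t$ draws with and without replacement are within $2kt/N$ in $\|\cdot\|_1$.

**Proof.** We construct another calibration and plan for Lemma 5. Put $\delta=1/100$, and let $C$ be a sufficiently large absolute integer. By (C), the empirical distribution $\beta$ of $Ckt$ moves satisfies
$$\Pr\big(t\,{\rm KL}(\beta\|\mu)\ge a\big)\le e^{-Cka/4}\qquad(a\ge\delta^2/16).\tag{7}$$

*The calibration.* For $t=1,2,4,\dots$, read $N=Ckt$ new moves, and let $\nu$ be their empirical distribution. Accept the pair $(t,\nu)$ if $\|\bar\nu_t-u\|_1\le\delta$. Write $D=t\,{\rm KL}(\nu\|\mu)$, and call the pair *accurate* if $D\le\delta^2$.

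Let $t_0$ be the least power of 2 that is at least $4T_{\rm mix}/\delta$. If $t\ge t_0$ and $D\le\delta^2/16$, then the pair is accepted, by Lemma 1. By (7), each $t\ge t_0$ that is reached is therefore accepted with probability at least $3/4$. So the accepted $t$ has mean $O(T_{\rm mix})$, and the calibration takes expected time $O(kT_{\rm mix})$.

We claim that acceptance implies
$$T_{\rm mix}\le4t\,e^{16(D+1)}.\tag{8}$$
Under $\nu^{\otimes t}$, the positive part of $\ln(\nu^{\otimes t}/\mu^{\otimes t})$ has mean at most $D+1$. So it exceeds $8(D+1)$ with probability at most $1/8$. Discard the words where it does, and also discard the excess of $\bar\nu_t$ over $u$. This gives $\bar\mu_t\ge e^{-8(D+1)}\theta$ for a measure $0\le\theta\le u$ of mass at least $3/4$.

Writing $\theta=u-w$, we get $\theta*\theta=(1-2\|w\|_1)u+w*w\ge u/2$. Thus two $t$-blocks lead to each element with probability at least $p/n$, where $p=\frac12e^{-16(D+1)}$. A rule that knows $\mu$ can accept each endpoint so that its probability is exactly $p/n$, and try again otherwise. Its cost is at most $2t/p$, which proves (8).

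For $t=2^{-i}t_0$, (8) forces $D\ge i/24-2$. By (7), the probability that the accepted pair is inaccurate is at most
$$\tfrac43e^{-C\delta^2/4}+\sum_{i\ge1}\exp\Big(-\frac C4\max\{\delta^2,\ i/24-2\}\Big).$$
This is below $\delta$ when $C$ is large.

*The trial.* Given the accepted pair, put $N=Ckt$ and $J=13k+4$. The trial runs through the following stages.

* Stage 0 reads a $t$-block $B$, with length $j$ and empirical distribution $\beta$. It succeeds if $j\,{\rm KL}(\beta\|\nu)\le12k$ and $n\bar\nu_t([B])\le2$.
* Each of the stages $1,\dots,J$ reads a test word of $N$ moves, with empirical distribution $\beta$, followed by a $t$-block. It succeeds if $\sqrt t\,d(\beta,\nu)\le2\delta$.

If all stages succeed, the trial passes with probability $20/21$. Otherwise it fails.

Suppose the pair is accurate. If the moves had distribution $\nu$, each condition in stage 0 would fail with probability at most $\delta$: the first by (C), the second because $\|\bar\nu_t-u\|_1\le\delta$. Changing $\nu$ to $\mu$ adds at most $\sqrt t\,d(\mu,\nu)\le\delta$ to the failure probability. A later stage fails only if $t\,{\rm KL}(\beta\|\mu)>\delta^2$. By (7), these $J$ failures have total probability at most $\delta$ when $C$ is large. Allowing for an inaccurate pair,
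$$\Pr(\text{all stages succeed})\ge1-5\delta=0.95.\tag{9}$$

*The audit.* For each stage we read a separate pool of moves, and imagine running the stage on draws without replacement from that pool. For stage 0 the pool has $2t$ moves, and a block of length $j$ is drawn from its first $2j$. For each later stage the pool has $2N$ moves. Let $\kappa_i(g)$ be the probability, given the pool, that stage $i$ succeeds and its moves have product $g$. Return
$$F=\tfrac{20}{21}\,n\,\kappa_0*\kappa_1*\dots*\kappa_J .$$
The pools are independent and each consists of i.i.d. moves, so $\mathbb EF=f$. It remains to bound $F$ for arbitrary pools with letters in $\Sigma$.

Consider stage 0. Suppose the $2j$ available moves have multiplicities $w_s$, and let $B$ be a word of length $j$ with multiplicities $b_s$. For fixed $b$, the quantity $\binom wb2^{-w}$ is largest at $w=2b$. Stirling's formula gives $(4b/e)^b\le(2b)!/b!\le\sqrt2\,(4b/e)^b$. Since $\sum w_s=2\sum b_s$, the probability of drawing $B$ is
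$$\frac{j!}{(2j)!}\prod_sb_s!\binom{w_s}{b_s}\le\frac{j!}{(2j)!}\prod_s\frac{(2b_s)!}{b_s!}\le2^{k/2}\prod_s\Big(\frac{b_s}j\Big)^{b_s}.$$
For a successful $B$, the last product equals $e^{j\,{\rm KL}(\beta\|\nu)}\nu^{\otimes j}(B)\le e^{12k}\nu^{\otimes j}(B)$. Summing over $B$ and averaging over $j$, the second condition for success gives
$$n\kappa_0(g)\le2e^{13k}\qquad\text{for all }g.\tag{10}$$

Now consider a stage $i\ge1$. Condition on its test word, and let $\beta'$ be the empirical distribution of the $N$ moves left in the pool. If the test succeeds, then by (D) the product of the whole stage has a distribution whose $\ell^1$ distance from $u$ is at most
$$\frac{2kt}N+2\sqrt t\,d(\beta',\nu)+\delta\le\frac2C+5\delta+2\sqrt t\,d(\beta,\beta').$$
Comparing both $\beta$ and $\beta'$ with the empirical distribution of the pool, (C) gives $\mathbb E\,d(\beta,\beta')\le2\sqrt{2k/N}$. So if $q_i$ denotes the total mass of $\kappa_i$, then
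$$\|\kappa_i-q_iu\|_1\le2/C+5\delta+4\sqrt{2/C}\le1/e.\tag{11}$$

The convolution of the measures $\kappa_i-q_iu$, for $1\le i\le J$, equals $\kappa_1*\dots*\kappa_J-q_1\cdots q_Ju$. Put $q=q_0q_1\cdots q_J$. By (10) and (11),
$$|n(\kappa_0*\dots*\kappa_J)(g)-q|\le2e^{13k-J}\le1/20\qquad\text{for all }g.$$
Thus $F\le1$ always. By (9) we have $\mathbb Eq\ge0.95$, so $\mathbb EF_{\min}\ge\frac{20}{21}\cdot0.9>\frac34$, and Lemma 5 applies. The trial and the audit each read $O(JN)=O(k^2t)$ moves, so $t_*=O(k^2T_{\rm mix})$. ∎

## 6 Strong Uniform Times

A stopping time is *strong uniform* [4] if $X_T$ is uniform and independent of $T$. Whether one rule can have this property for every walk depends on the group. Recall that $G$ is *perfect* if $G=G'$.

**Theorem 4.** *A finite group $G$ has a rule that is a strong uniform time for every generating $\mu$ if and only if $G$ is perfect. In that case there is such a rule with $\mathbb ET=O(b\log n)$, where $b$ is the least integer with $\|\mu^{*b}-u\|_1\le1/8$.*

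**Proof.** Suppose such a rule exists. Start at $e$, and choose $t$ with $\Pr(T=t)>0$ when $\mu=u$. The probabilities $\Pr_\mu(T=t,\ X_t=g)$, for $g\in G$, are homogeneous polynomials of degree $t$ in the variables $\mu(s)$. They are nonzero and agree on the interior of the simplex, so they are identical. Some monomial therefore occurs in all of them. This means that one multiset of moves can be ordered so as to give any product in $G$. All these products lie in one coset of $G'$, so $G=G'$.

Conversely, let $G$ be perfect. Then $b$ is finite, because a walk of period $\ell>1$ would give a homomorphism onto $\mathbb Z_\ell$. We condition on the multiset of moves, as in Elias's extension [11] of von Neumann's trick.

For $N=1,2,4,\dots$, read a new word $W$ of length $N$. Let $p(g)$ be the probability that a random reordering of $W$ has product $g$, and stop with probability $p_{\min}/p([W])$. Given the past and the multiset, the probability of stopping with $[W]=g$ is $p_{\min}$ for every $g$. So $X_T$ is uniform and independent of $T$, provided $T$ is finite.

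Put $m=\lceil4\ln4n\rceil$ and suppose $N\ge4bm$. Cut the first $4bm$ moves into $2m$ pairs of consecutive segments of length $b$, with products $(U_i,V_i)$. Let $\tilde p$ be the distribution of the total product when the two segments in each pair are exchanged independently with probability $1/2$. Then $p$ is the conditional expectation of $\tilde p$ given the multiset. Applying the argument for (4) to the first $m$ pairs and the last $m$ pairs gives
$$\mathbb E\max_g|np(g)-1|\le\mathbb E\|A_1\cdots A_m\|_{\rm HS}^2\le n\,\|\mathbb EA_1^*A_1\|^m ,$$
where the matrices $A_i=\frac12(R_{U_iV_i}+R_{V_iU_i})$ are i.i.d.

We have $A_1^*A_1=\frac12I+\frac14(R_w+R_w^*)$, where $w=V_1^{-1}U_1^{-1}V_1U_1$. If $U_1$ and $V_1$ were uniform, Schur's lemma and orthogonality would show that $\mathbb ER_w$ acts as $1/\ell^2$ on each irreducible representation of degree $\ell$. Since $G$ is perfect, all those in $H$ have $\ell\ge2$. Replacing the two uniform elements by the actual ones changes $\mathbb ER_w$ by at most $1/4$ in norm. Hence $\|\mathbb ER_w\|\le1/2$ and $\|\mathbb EA_1^*A_1\|\le3/4$.

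Each $N\ge4bm$ that is reached therefore leads to a stop with probability $\mathbb E(np_{\min})\ge1-n(3/4)^m\ge3/4$. It follows that $\mathbb ET=O(bm)$. ∎

So for $r\ge5$ cards, the even orderings can be reached by a strong uniform time that works for every dealer whose shuffles generate the alternating group. No such time exists for the full symmetric group.

**Remark.** Two questions remain. The best factor in Theorem 3 lies between orders $\log k$ and $k^2$; the lower bound is Proposition 1 with $\Sigma=G$ abelian. And we do not know whether a rule as fast as $\Theta$ can be computed in time polynomial in $\tau$ when $G$ is the symmetric group.
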